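Claude

*Autonomous unpublished manuscript*

UDC 517.988

# PRIME NONEXPANSIVE MAPPINGS AND PRODUCTS OF POTENTIAL MAPPINGS IN EUCLIDEAN SPACES

We show that a typical (in the sense of Baire) nonexpansive self-mapping $T$ of $\mathbb R^d$, $d\ge2$, is prime: in any factorization of $T$ into two continuous self-mappings of $\mathbb R^d$, either the inner factor is injective or the outer factor is injective on the range of the inner one. As an application, no multiple $\varepsilon T$, $\varepsilon>0$, is a pointwise limit of products of nonexpansive potential self-mappings of $\mathbb R^d$, whatever the number of factors.

**1. Introduction.** Let $H=\mathbb R^d$, $d\ge2$, carry the Euclidean norm. A mapping $T:H\to H$ is nonexpansive if its Lipschitz constant $\operatorname{Lip}T$ is at most $1$, and potential if it is the gradient of a functional. We study products

$$T_NT_{N-1}\cdots T_0 \tag{1.1}$$

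of nonexpansive potential mappings $T_j:H\to H$.

Cyclic methods for finding a common fixed point of the $T_j$ are often analysed under a hypothesis on such products. Nguyen Buong [1, Section 3] observed that his regularized proximal algorithm needs no hypothesis on the products when each factor is potential. This exchange of hypotheses suggests a question. *Does potentiality of the factors leave any trace on the product, or is every contraction, at least every sufficiently strong one, a limit of products* (1.1)?

Linear examples show no trace. By the polar decomposition, every nonexpansive matrix is a product of reflections and one symmetric nonexpansive matrix.

Nor is there a trace when $d$ auxiliary variables are admitted. D. Azagra, E. Le Gruyer and C. Mudarra [2, proof of Theorem 2] showed that, for nonexpansive $T$, the correspondence $(x,0)\mapsto(0,Tx)$ extends to a nonexpansive potential mapping of $H\times H$. Recently A. Goujon [3] approximated nonexpansive mappings by products of proximal mappings of an enlarged space. D. Murari, T. Furuya and C.-B. Schönlieb [4] used a single reflected proximal mapping of an enlarged space and proposed the study of products of such mappings.

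In the opposite direction, M. Belk and R. Connelly [5] and H. Cheng, S. P. Tan and Y. Zheng [6] found nonexpansive rearrangements of finite sets which no continuous contracting motion realizes in dimension less than $2d$. Their arguments rest on distances that are preserved exactly, and give no information about mappings with a small Lipschitz constant.

We prove that in $H$ itself no contraction constant is small enough. The reason is topological. In Section 2 we show that a typical nonexpansive mapping has only trivial factorizations, even into continuous self-mappings of $H$. Thus, however long a product is, one factor has to do all the folding. In Section 3 we show that a potential factor cannot do it.

Typical nonexpansive mappings have been studied from other points of view. They preserve the lengths of curves [7] (see also [8]), and their decompositions into convex combinations are examined in [9]. We have not found an earlier result on their factorization into arbitrary continuous or Lipschitz mappings.

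Below, $\mathcal N$ is the completely metrizable space of nonexpansive self-mappings of $H$ with the topology of pointwise (equivalently, locally uniform) convergence. The symbol $B_m$ denotes the closed ball of radius $m$ about $0$, and $\deg$ is the Brouwer degree. A continuum is a compact connected set.

**2. Main result.**

**Theorem 2.1.** *There is a residual set $\mathcal G\subset\mathcal N$ with the following property. Let $T\in\mathcal G$ and $T=GF$, where $F,G:H\to H$ are continuous. Then:*

(i) *either $F$ is injective, or $G$ is injective on $F(H)$;*

(ii) *if $F$ and $G$ are Lipschitz, then either $F$ is a bijection with $\operatorname{Lip}F^{-1}\le\operatorname{Lip}G$, or $G$ is a bijection with $\operatorname{Lip}G^{-1}\le\operatorname{Lip}F$.*

We use Kirszbraun's extension theorem, invariance of domain, and Borsuk's theorem that an odd mapping has odd degree (for the last two see [10]).

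A continuous mapping $P$ of a closed cube $Q\subset H$ into $H$ is a *piecewise isometry* if it is isometric on each simplex of a finite triangulation of $Q$. Such a mapping is nonexpansive and has finite fibres. By U. Brehm's theorem [11], every nonexpansive mapping of a finite subset of $Q$ into $H$ extends to a piecewise isometry of $Q$. Hence, for each $m$, the set $\mathcal D_m$ of members of $\mathcal N$ that are piecewise isometric on some cube containing $B_m$ is dense in $\mathcal N$.

We need four lemmas. Part (c) of the first is a variant of the length preservation in [7, 8].

**Lemma 2.1.** *All $T$ in a residual subset of $\mathcal N$ have the following properties:*

(a) *the translates $T(c+\cdot)$, $c\in H$, are dense in $\mathcal N$;*

(b) *$T$ is not constant on any continuum with more than one point;*

(c) *$\|\alpha(1)-\alpha(0)\|\le\operatorname{Lip}(T\alpha)$ for every continuous path $\alpha:[0,1]\to H$.*

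**Proof.** (a) For a nonempty open set $\mathcal O\subset\mathcal N$, the mappings having a translate in $\mathcal O$ form an open set. It is dense by Kirszbraun's theorem, since nonexpansive data on two finite sets are compatible once the sets are moved far apart. Let $\mathcal O$ run through a countable base.

(b) The mappings that are constant on some continuum in $B_m$ of diameter at least $1/m$ form a closed set, as one sees by taking Hausdorff limits. This set misses $\mathcal D_m$, so it is nowhere dense.

(c) Consider the mappings $T$ admitting a path $\alpha$ in $B_m$ with

$$\|\alpha(1)-\alpha(0)\|\ge\operatorname{Lip}(T\alpha)+1/m.$$

It suffices to show that such mappings $T_\nu$, with paths $\alpha_\nu$, cannot converge to $S\in\mathcal D_m$. Suppose they do. We may assume that $\operatorname{Lip}(T_\nu\alpha_\nu)\to K\le2m$.

The paths are equicontinuous. Otherwise, a Hausdorff limit of images of shrinking intervals would be a nondegenerate continuum in $B_m$ on which $S$ is constant. So a subsequence converges uniformly to a path $\alpha$ with $\operatorname{Lip}(S\alpha)\le K$ and $\|\alpha(1)-\alpha(0)\|\ge K+1/m$.

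For fixed $t$ and all $s$ near $t$, the points $\alpha(s),\alpha(t)$ lie in a common simplex, whence $\|\alpha(s)-\alpha(t)\|\le K|s-t|$. This gives $\|\alpha(1)-\alpha(0)\|\le K$, a contradiction.

The lemma is proved.

Call a continuous mapping $F:H\to H$ a *right factor* of $T$ if $Fx=Fx'$ implies $Tx=Tx'$. Right factors have no compactness property, so we pass to the limit in the sets of pairs which they identify.

Let $T_\nu\to S$ in $\mathcal N$, and let $F_\nu$ be a right factor of $T_\nu$. After passing to a subsequence, the closed sets

$$\{(x,x'):F_\nu x=F_\nu x'\}$$

converge in the sense of Kuratowski. We call their limit a *limit relation over $S$* and write it as $x\sim x'$. Thus every related pair is a limit of pairs identified by $F_\nu$, and every subsequential limit of such pairs is related.

The relation is closed and symmetric, and $x\sim x'$ implies $Sx=Sx'$. Transitivity is not assumed. We say that the relation is *trivial* on a set if it relates no two distinct points of that set. This is so, in particular, on any set where $S$ is injective.

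**Lemma 2.2.** *Let a limit relation over $S$ be trivial on the closure of an open ball $U$. Let $C$ be a continuum with $S(C)\cap S(\partial U)=\varnothing$, some point of which is related to a point of $U$. Then $C$ has an open neighbourhood $V$ such that, for all large $\nu$,*

$$T_\nu z\notin T_\nu(\partial U),\qquad \deg(F_\nu,U,F_\nu z)\ne0\qquad\forall z\in V. \tag{2.1}$$

*Consequently, every point of $V$, and every point related to a point of $V$, is related to a point of $\overline U$.*

**Proof.** Take a bounded connected open set $V\supset C$ with $S(\overline V)\cap S(\partial U)=\varnothing$. For large $\nu$, the sets $T_\nu(V)$ and $T_\nu(\partial U)$ are disjoint, and hence so are $F_\nu(V)$ and $F_\nu(\partial U)$. The degree in (2.1) is therefore defined and independent of $z\in V$.

By hypothesis, there are points $x_\nu\to x\in U$ with $F_\nu x_\nu\in F_\nu(V)$ for large $\nu$. Let $U$ have centre $o$ and radius $r$. As in the usual proof of invariance of domain, consider the homotopy

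$$v\mapsto F_\nu(o+v)-F_\nu\big((1-s)x_\nu+s(o-v)\big),\qquad \|v\|\le r,\quad 0\le s\le1 .$$

For $\|v\|=r$, the two arguments of $F_\nu$ lie in $\overline U$ at distance at least $r-\|x_\nu-o\|$, and this bound has a positive limit. Since the relation is trivial on $\overline U$, the homotopy has no boundary zeros for large $\nu$. At $s=1$ it is odd, so Borsuk's theorem gives (2.1).

In particular, $F_\nu(V)\subset F_\nu(U)$. Let $z'\sim z\in V$, the case $z'=z$ included. Then $F_\nu z'_\nu=F_\nu z_\nu=F_\nu u_\nu$ with $z'_\nu\to z'$, $z_\nu\to z$ and $u_\nu\in U$. Any cluster point of $\{u_\nu\}$ is related to $z'$.

The lemma is proved.

Now fix a piecewise isometry $P:Q\to H$ and a number $0<L<1$. For each pair of distinct $d$-simplices whose interiors have overlapping images, choose interior points $a_i,b_i$, one in each simplex, with $Pa_i=Pb_i$. The overlaps are open, so all these points can be taken distinct. We call the finitely many pairs $(a_i,b_i)$ *test pairs*.

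**Lemma 2.3.** *Let $S\in\mathcal N$ coincide with $LP$ on $Q$. A limit relation over $S$ that relates no test pair is trivial on $\operatorname{int}Q$.*

**Proof.** Let $D$ be the union of the interiors of the $d$-simplices. For two such simplices $\sigma\ne\sigma'$, consider the points of the convex set $S(\operatorname{int}\sigma)\cap S(\operatorname{int}\sigma')$ whose two preimages are related. They form a relatively closed subset, which is open by Lemma 2.2. It omits the image of the test pair, so it is empty. Thus the relation is trivial on $D$.

Next, suppose that the relation is trivial near a point $x\in\operatorname{int}Q$. We claim that $x$ is related to no other point $x'\in\operatorname{int}Q$. If it is, choose a small ball $U$ about $x$ with $x'\notin\overline U$ and $Sx\notin S(\partial U)$. This is possible because $P$ has finite fibres. By Lemma 2.2, every point near $x'$ is related to a point of $\overline U$. Choose such a point outside $\overline U$ whose image avoids the null set $S(Q\setminus D)$. It and its partner are distinct related points of $D$, a contradiction.

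Finally, let $x\in\operatorname{int}Q$ lie in the relative interior of a simplex $\tau$. We show by downward induction on $\dim\tau$ that $x$ is related to no other point of $\operatorname{int}Q$. Points near $x$ lie either in $\tau$, where $S$ is injective, or in relative interiors of simplices of higher dimension, where the induction hypothesis applies. So the relation is trivial near $x$, and the claim completes the step.

The lemma is proved.

The next lemma is the central construction. We join each point $a_i$ to a distant ball $M$ by two parallel segments, and perturb the mapping so that an identification at the test pair must travel along these segments to $M$.

**Lemma 2.4.** *There exist $S\in\mathcal N$ coinciding with $LP$ on $Q$, an open ball $M$, closed balls $A_i$ about $a_i$, and open balls $U_i$ about $b_i$, with the following property. For every sufficiently small $\delta>0$ there is $S_\delta\in\mathcal N$ such that:*

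(a) *$\sup_H\|S_\delta-S\|\le2\delta$, and $S_\delta$ is injective on $\overline M$;*

(b) *if a limit relation over $S_\delta$ relates a point of $A_i$ to a point of $U_i$ for some $i$, then, for all large $\nu$,*

$$T_\nu z\notin T_\nu(\partial M),\qquad\deg(F_\nu,M,F_\nu z)\ne0\qquad\forall z\in Q. \tag{2.2}$$

**Proof.** *Construction of $S$.* By Kirszbraun's theorem, extend $LP$ to an $L$-Lipschitz mapping $\widehat S$ of $H$ with compact support. Choose $\rho$ with $\sup\|\widehat S\|<L\rho$, and put

$$W(x)=L\min\{\|x\|,\ \rho,\ (3\rho-\|x\|)_+\}\,\frac{x}{\|x\|},\qquad W(0)=0 .$$

This mapping is $L$-Lipschitz. Choose a point $c$ at distance greater than $3\rho$ from $Q\cup\operatorname{supp}\widehat S$ which lies on no line through two test points. Set

$$S=\widehat S+W(\cdot-c),\qquad M=\{x:\|x-c\|<\rho\}.$$

Then $S$ is $L$-Lipschitz, and $Sx=L(x-c)$ on $\overline M$.

The segments $[a_i,c]$ meet only at $c$ and contain no $b_j$. Choose $U_i$ so that its closure misses these segments and lies in the interior of the simplex containing $b_i$. Choose $A_i\subset Q$ with radius less than $L$ times that of $U_i$.

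Fix $i$ and omit it from the notation. Put

$$e=\frac{c-a}{\|c-a\|},\qquad \ell(t)=a+te,\qquad t_0=\|c-a\|-2\rho,\qquad \gamma=S\ell .$$

On $[0,t_0]$ the curve $\gamma$ is affine with speed $L$ near both ends, and $\|\gamma(t)\|<L\rho$ for $0\le t<t_0$. Moreover, $\gamma$ is constant on $[t_0,t_0+\rho]$, and

$$\gamma(t_0-s)=\gamma(t_0+\rho+s),\qquad \ell(t_0+\rho+s)\in M,\qquad 0<s<\rho. \tag{2.3}$$

*Construction of $S_\delta$.* Let $\delta<\rho$ be so small that the closed $\delta$-neighbourhoods of the segments $\ell([0,t_0+\rho])$, for the different $i$, are disjoint and miss all $\overline U_j$. We change $S$ only in the open $\delta$-neighbourhood $\Sigma$ of $\ell([0,t_0])$. Nonexpansiveness on $H$ is a local property, so the changes for different $i$ can be made independently.

Put $\kappa=(1-L)\delta/4$. Choose a smooth curve $\beta$ on $[0,t_0]$, equal to $\gamma$ near both ends, such that

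$$0<\|\beta'\|<1,\qquad \|\beta-\gamma\|<2\kappa,\qquad \|\beta(t)\|<L\rho\quad(0\le t<t_0).$$

To obtain it, prolong $\gamma|_{[0,t_0]}$ affinely and mollify it. Then add $t\chi(t)v$, where the cutoff $\chi$ vanishes near the ends and equals $1$ outside the two affine end pieces. Take the vector $v$ small and such that $-v$ is not a value of the derivative of the mollified curve. These values form a null set because $d\ge2$.

Choose $u\perp e$ with $0<\|u\|<\kappa$, and put $\ell^+(t)=\ell(t)+u$. Define a mapping $h$ by

$$h=S\ \text{ on }(H\setminus\Sigma)\cup\ell([t_0,t_0+\rho]),\qquad h(\ell(t))=h(\ell^+(t))=\beta(t)\quad(0\le t\le t_0).$$

For $x\notin\Sigma$ and $0\le t\le t_0$ we have $\|\ell(t)-x\|\ge\delta$, so

$$\|\beta(t)-Sx\|\le2\kappa+L\|\ell(t)-x\|\le\|\ell(t)-x\|-2\kappa\le\|\ell^+(t)-x\|-\kappa .$$

Also, for $0\le s\le t_0+\rho$,

$$\|\beta(t)-h(\ell(s))\|\le|t-s|<\|\ell^+(t)-\ell(s)\| .$$

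Thus $h$ is nonexpansive. Between the segment $\ell^+([0,t_0])$ and the rest of the domain, the inequality holds with a uniform positive margin.

Prolong $\beta$ affinely, and choose linear isometries $O(t):e^\perp\to\beta'(t)^\perp$ depending smoothly on $t$. On a thin convex neighbourhood of $\ell^+([0,t_0])$, set

$$h(\ell^+(t)+v)=\beta(t)+\tfrac12O(t)v,\qquad v\perp e .$$

Along the segment, the derivative of this mapping is invertible and has norm less than $1$. By the margin just noted, $h$ remains nonexpansive if the neighbourhood is thin enough. Extend it to $H$ by Kirszbraun's theorem.

Making this change for every $i$ gives $S_\delta$. Each point of $\Sigma$ is within $\delta$ of $\partial\Sigma$, and $\Sigma$ misses $\overline M$, so (a) holds. By construction, $S_\delta$ is injective near every point of $\ell^+([0,t_0])$. For small $\delta$ we also have $\ell^+(0)\in A$ and $\|S_\delta\|<L\rho$ on $Q$.

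*Proof of* (b). Suppose that a point of $A$ is related to a point of $U$. Since $S_\delta a=S_\delta b$, the choice of radii gives $S_\delta(A)\cap S_\delta(\partial U)=\varnothing$. By Lemma 2.2, every point of $A$ is related to the unique point of $\overline U$ with the same image. In particular, $a\sim b$ and $\ell^+(0)\sim b$. The last assertion of Lemma 2.2, applied to a small ball about $\ell^+(0)$ and $C=\{b\}$, now gives $a\sim\ell^+(0)$.

The set

$$\{t\in[0,t_0]:\ell(t)\sim\ell^+(t)\}$$

is therefore nonempty. It is closed, and it is open by Lemma 2.2 applied to a small ball about $\ell^+(t)$ and $C=\{\ell(t)\}$. Hence $\ell(t_0)\sim\ell^+(t_0)$.

Next apply Lemma 2.2 to a small ball about $\ell^+(t_0)$ and to $C=\ell([t_0,t_0+\rho])$, on which $S_\delta$ is constant. By (2.3), for small $s>0$,

$$\ell^+(t_0-s)\sim\ell(t_0+\rho+s)\in M .$$

Finally, the continuum $C=Q\cup\ell^+([0,t_0-s])$ is mapped by $S_\delta$ into $\{\|y\|<L\rho\}$, whereas $S_\delta(\partial M)=\{\|y\|=L\rho\}$. Lemma 2.2, applied to $M$ and this continuum, yields (2.2).

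The lemma is proved.

**Proof of Theorem 2.1.** Let $F$ be a right factor of $T$. Call a pair $z,z'$ with $Tz=Tz'$ *$m$-linked* if both of the following hold:

- there is an open ball $M$ with $Tz\notin T(\partial M)$ and $\deg(F,M,Fz)\ne0$;
- there are points $w,w'$ with $Fw=Fz$, $Fw'=Fz'$ and $\|w-w'\|<1/m$.

Let $\mathcal E_m$ consist of those $T\in\mathcal N$ which have a right factor $F$ such that

$$Fx=Fx'\ \text{ for some }x,x'\in B_m\text{ with }\|x-x'\|\ge1/m, \tag{2.4}$$

$$\text{some pair }z,z'\in B_m\text{ with }Tz=Tz'\text{ is not }m\text{-linked}. \tag{2.5}$$

We show that $\mathcal E_m$ is nowhere dense. Suppose that its closure contains a nonempty open set $\mathcal O$. By Brehm's theorem, there are a cube $Q$ with $B_m\subset\operatorname{int}Q$, a piecewise isometry $P$ of $Q$, and $L<1$, such that every nonexpansive extension of $LP$ belongs to $\mathcal O$. Take $S$ and $S_\delta$ from Lemma 2.4.

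For small $\delta$ we have $S_\delta\in\mathcal O$. Choose $T_\nu\in\mathcal E_m$ converging to $S_\delta$, with right factors $F_\nu$ satisfying (2.4), (2.5), and pass to a limit relation.

If a point of $A_i$ is related to a point of $U_i$, then (2.2) holds. For $z,z'\in B_m$ with $T_\nu z=T_\nu z'$, there are then $w,w'\in M$ with $F_\nu w=F_\nu z$ and $F_\nu w'=F_\nu z'$. These points satisfy $T_\nu w=T_\nu w'$. Since $S_\delta$ is injective on $\overline M$, we get $\|w-w'\|<1/m$ for large $\nu$, uniformly in $z,z'$. This contradicts (2.5).

Consequently, if $U_i'$ is the closed ball concentric with $U_i$ and of half its radius, then

$$F_\nu(A_i)\cap F_\nu(U_i')=\varnothing$$

for all $i$ and all large $\nu$. For each $\delta$, select such a pair $(T_\nu,F_\nu)$ with $T_\nu$ within $\delta$ of $S_\delta$ in a fixed metric on $\mathcal N$, and let $\delta\to0$ along a sequence. The balls $A_i,U_i'$ do not depend on $\delta$, so we obtain a limit relation over $S$ which relates no test pair. By (2.4), it is not trivial on $B_m$. This contradicts Lemma 2.3.

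Let $\mathcal G$ be the set of mappings which have the properties in Lemma 2.1 and belong to no $\mathcal E_m$. It is residual. Let $T=GF\in\mathcal G$.

(i) Suppose that $F$ is not injective, and let $Tz=Tz'=y$. We must prove that $Fz=Fz'$. For all large $m$, condition (2.4) holds, so the pair $z,z'$ is $m$-linked. Fix one ball $M$ as in the definition.

By Lemma 2.1(b), the compact set $T^{-1}(y)\cap\overline M\subset M$ is totally disconnected. Given $\eta>0$, cover it by finitely many disjoint open subsets of $M$ of diameter less than $\eta$. Their boundaries miss $T^{-1}(y)$. By additivity of the degree, one of them, say $V$, satisfies $\deg(F,V,Fz)\ne0$.

Now take a large $m$ with $1/m<\operatorname{dist}(y,T(\partial V))$, and the corresponding points $w,w'$. Since $Tw=y$, the set $T([w,w'])$ misses $T(\partial V)$. Hence $F([w,w'])$ joins $Fz$ to $Fz'$ without meeting $F(\partial V)$, and $\deg(F,V,Fz')\ne0$ as well. Thus $Fz,Fz'\in F(V)$. Letting $\eta\to0$ and using the uniform continuity of $F$ on $\overline M$, we obtain $Fz=Fz'$.

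(ii) Suppose first that $F$ is injective. Then $F(H)$ is open and $F^{-1}$ is continuous. Since $TF^{-1}=G$ on $F(H)$, Lemma 2.1(c) shows that $F^{-1}$ has Lipschitz constant at most $\operatorname{Lip}G$ on every segment in $F(H)$. A ray starting in $F(H)$ cannot have a first point outside $F(H)$, because the preimages of the preceding points would converge to a preimage of it. So $F(H)=H$ and $\operatorname{Lip}F^{-1}\le\operatorname{Lip}G$.

Otherwise, by (i), $F=\Phi T$ for a mapping $\Phi$ defined on $T(H)$. By Lemma 2.1(a), there are $c_k$ with $T(c_k+\cdot)\to I$. For each $y\in H$, degree theory gives points $x_k\to y$ with $T(c_k+x_k)=y$ for large $k$. Hence $T(H)=H$ and $\Phi y=F(c_k+x_k)$. Applying this to two values of $y$ gives $\operatorname{Lip}\Phi\le\operatorname{Lip}F$. As $G\Phi=I$, the mapping $\Phi$ is a bi-Lipschitz embedding of $H$. Its range is open and closed, so $\Phi$ is onto and $G=\Phi^{-1}$.

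The theorem is proved.

Theorem 2.1 also controls limits of products of unbounded length.

**Theorem 2.2.** *Let $\mathcal C\subset\mathcal N$ be closed and invariant under the operations $R\mapsto R(\cdot+a)+b$, $a,b\in H$. Suppose that, for some $T\in\mathcal G$ and $\varepsilon>0$, the mapping $\varepsilon T$ is a pointwise limit of finite products of members of $\mathcal C$. Then every Lipschitz mapping $S:H\to H$ has the form*

$$S=\Psi R\,\Phi, \tag{2.6}$$

*where $R\in\mathcal C$ and $\Phi,\Psi$ are bi-Lipschitz bijections of $H$.*

**Proof.** By Lemma 2.1(a), $\operatorname{Lip}T=1$, so $\varepsilon\le1$. By the same property, there are points $x,x'$ and a number $\lambda$ with

$$\|Tx-Tx'\|<\lambda<\varepsilon\|x-x'\|. \tag{2.7}$$

For large $\nu$, the $\nu$-th approximating product reduces the distance between $x$ and $x'$ from above $\lambda$ to below $\lambda$. Write it as $G_\nu R_\nu\Phi_\nu$, where $R_\nu$ is the first factor after which this distance is below $\lambda$. An empty product is understood as $I$. By inserting translations, we may assume that $\Phi_\nu0=R_\nu0=0$. The Arzelà–Ascoli theorem gives $G,\Phi\in\mathcal N$ and $R\in\mathcal C$ with

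$$\varepsilon T=GR\,\Phi,\qquad \|R\Phi x-R\Phi x'\|\le\lambda\le\|\Phi x-\Phi x'\| .$$

Put $\Psi=\varepsilon^{-1}G$, and apply Theorem 2.1(ii) twice.

For the factorization $T=(\Psi R)\Phi$, the second alternative would give $\|\Phi x-\Phi x'\|\le\|Tx-Tx'\|$, contrary to (2.7). So $\Phi$ is a bijection with $\operatorname{Lip}\Phi^{-1}\le1/\varepsilon$.

For the factorization $T=\Psi(R\Phi)$, the first alternative would give $\|x-x'\|\le\lambda/\varepsilon$, again contrary to (2.7). So $\Psi$ is a bijection with $\operatorname{Lip}\Psi^{-1}\le1$.

Thus $T$ has the form (2.6). So do all its translates, with the same Lipschitz bounds and with the normalization $\Phi0=R0=0$. These bounds survive passage to the limit, and a bi-Lipschitz embedding of $H$ into itself is onto. By Lemma 2.1(a) and compactness, (2.6) holds for every $S\in\mathcal N$. Rescaling $\Psi$ covers all Lipschitz mappings.

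The theorem is proved.

**3. Application.** We now answer the question of Section 1. The answer is unchanged if several other kinds of factors are admitted.

**Theorem 3.1.** *Let $H=\mathbb R^d$, $d\ge2$, $T\in\mathcal G$ and $\varepsilon>0$. Then $\varepsilon T$ is not a pointwise limit of finite products of nonexpansive self-mappings of $H$, each of which is potential, or monotone, or injective, or leaves one coordinate unchanged. Moreover, $T$ is not a finite product of Lipschitz potential self-mappings of $H$, whatever their Lipschitz constants.*

**Proof.** Consider three subsets of $\mathcal N$:

- $\mathcal C_1$, the potential mappings;
- $\mathcal C_2$, the closure of the set of injective mappings;
- $\mathcal C_3$, the mappings $R$ for which $\langle Rx-x,e\rangle$ is constant for some unit vector $e$.

Each is closed and has the translation invariance required in Theorem 2.2. A monotone $R\in\mathcal N$ belongs to $\mathcal C_2$, since $(1-t)R+tI$ is injective for $0<t\le1$.

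It therefore suffices to show that the mapping

$$Sx=(1-\|x\|)_+\,e_1,\qquad e_1=(1,0,\dots,0),$$

has no representation (2.6) with $R\in\mathcal C_1\cup\mathcal C_2\cup\mathcal C_3$. In such a representation, $R$ would be nonconstant, would equal a constant $v$ outside some open ball $B$, and would have a range with empty interior. Clearly $R\notin\mathcal C_3$.

An injective continuous mapping $R':H\to H$ is open, so $\|R'x-v\|$ attains its maximum over $\overline B$ on $\partial B$. This property passes to limits. Hence $R\in\mathcal C_2$ would force $R\equiv v$.

Finally, let $R=\nabla f$. The functional $g=f-\langle v,\cdot\rangle$ is constant on the connected set $H\setminus B$, but not on $H$. So its minimum or its maximum over $\overline B$ differs from its boundary value. For every sufficiently small $u\in H$, the functional $g-\langle u,\cdot\rangle$ then has an extremum at some $x\in B$, and there $Rx=v+u$. The range of $R$ thus has an interior point, a contradiction. This proves the first assertion.

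Now suppose that $T=T_N\cdots T_0$ with $T_j$ potential and $\operatorname{Lip}T_j\le K$, where $K\ge1$. The mappings $x\mapsto K^{-j-1}T_j(K^jx)$ are nonexpansive and potential, and their product is $K^{-N-1}T$. This contradicts the first assertion.

The theorem is proved.

The mappings that cannot be approximated form an open subset of $\mathcal N$. Mollifying $\varepsilon T$, we obtain for every $0<\varepsilon<1$ a $C^\infty$ mapping with Lipschitz constant at most $\varepsilon$, a finite set, and a number $\eta>0$, such that every product (1.1) differs from this mapping by at least $\eta$ at some point of the set.

The theorem applies to the algorithm of [1],

$$c_n\Big(\sum_{j=0}^N\alpha_n^jA_j^n(z_{n+1})+\alpha_n^{N+1}z_{n+1}\Big)+z_{n+1}-z_n\ni\gamma_n(z_n-z_{n-1}), \tag{3.1}$$

where $c_n,\alpha_n>0$ and the $A_j^n$ are maximal monotone operators defined on all of $H$. If $\gamma_n=0$, every step is a resolvent, hence monotone and nonexpansive. So the mappings $z_1\mapsto z_n$ cannot approximate $\varepsilon T$, even if the steps are interlaced with arbitrary nonexpansive potential mappings.

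**Remark 3.1.** When the operators $A_j^n$ may be chosen freely, inertia removes the obstruction in two steps. Take $N=0$, $z_0=z_1=x$, $\gamma_2=\gamma\in(0,1)$ and $c_1\alpha_1\le1$. For any $S:H\to H$ with sufficiently small Lipschitz constant, the mapping

$$J=\frac{\gamma I+S}{1+\gamma}$$

is invertible, and $A_0^1=c_1^{-1}\big(J^{-1}-(1+c_1\alpha_1)I\big)$ is continuous and monotone. With this operator and $A_0^2=0$, formula (3.1) gives $z_2=Jx$ and $z_3=Sx/(1+c_2\alpha_2)$.

**Remark 3.2.** Both restrictions $2\le d<\infty$ in Theorem 3.1 are necessary. On the line, every nonexpansive mapping is potential.

In an infinite-dimensional Hilbert space, a finite set and its image under a nonexpansive mapping $T$ lie in a finite-dimensional subspace $E$, which has an orthogonal copy $E'$. Take the potential mapping of $E\oplus E'$ from [2], follow it by the reflection exchanging $E$ and $E'$, and extend both by the identity on the orthogonal complement. The product agrees with $T$ on the finite set, so there products of two factors are already pointwise dense.

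The same construction represents every nonexpansive mapping of $\mathbb R^d$ by two potential factors acting in $\mathbb R^{2d}$. We make no claim about factors acting in $\mathbb R^n$ with $d<n<2d$.

1. *Nguyen Buong.* Regularization inertial proximal point algorithm for unconstrained vector convex optimization problems // Ukr. Mat. Zh. – 2008. – **60**, № 9.
2. *Azagra D., Le Gruyer E., Mudarra C.* Kirszbraun's theorem via an explicit formula. – arXiv:1810.10288.
3. *Goujon A.* Universality of certifiably 1-Lipschitz ReLU networks. – 2026. – arXiv:2611.37762.
4. *Murari D., Furuya T., Schönlieb C.-B.* Universal approximation by 1-Lipschitz networks: the vector-valued case. – 2026. – arXiv:2612.03560.
5. *Belk M., Connelly R.* Making contractions continuous: a problem related to the Kneser–Poulsen conjecture. – Preprint, 2007.
6. *Cheng H., Tan S. P., Zheng Y.* On continuous expansions of configurations of points in Euclidean space. – arXiv:1107.0140.
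7. *Kirchheim B., Spadaro E., Székelyhidi L.* Equidimensional isometric maps // Comment. Math. Helv. – 2015. – **90**. – P. 761 – 798.
8. *Petrunin A.* On intrinsic isometries to Euclidean space // St. Petersburg Math. J. – 2011. – **22**. – P. 803 – 812.
9. *Bargetz C., Dymond M., Pirk K.* On extremal nonexpansive mappings. – arXiv:2409.04292.
10. *Deimling K.* Nonlinear functional analysis. – Berlin: Springer, 1985.
11. *Brehm U.* Extensions of distance reducing mappings to piecewise congruent mappings on $\mathbb R^m$ // J. Geom. – 1981. – **16**. – P. 187 – 193.
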